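# Joint Alignment of Multiple Curves Beyond Planarity: A Logarithmic Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical time warping (GTW) aligns many pairs of curves jointly and finds the optimum by a minimum cut. It needs a planar alignment graph and penalizes the area between neighboring warping paths. In this paper, we study what can be achieved without these two ingredients, allowing arbitrary nonnegative arc costs and coupling weights. Let $K$ be the duration of a warping path. When neighboring paths are charged for the time during which they disagree, we give a deterministic polynomial-time $O(\log K)$-approximation for every step pattern and every dependency graph. It also applies to Viterbi paths of coupled hidden Markov models. For every non-planar step pattern, the dependence on $K$ is optimal up to a constant factor unless P = NP. For the classical pattern it is optimal up to a factor $O(\log\log K)$ if we also assume the Unique Games Conjecture, whose proof was recently announced. For the area penalty we prove a converse to GTW: apart from linear images of the classical pattern, with or without its diagonal step, every step pattern makes the problem NP-hard to approximate within $K^{1-\varepsilon}$.

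## 1 Introduction

Dynamic programming is the standard tool for aligning two curves or decoding a hidden state sequence. Much of its value lies in its flexibility, since slope constraints, skipped samples and hidden states only change the graph in which a shortest path is sought [2]. In imaging and chromatography, many such problems arise together and their solutions are expected to be similar. Wang et al. [1] modeled this situation as

$$\min_{P_1,\dots,P_N}\ \sum_{n=1}^N cost_n(P_n)+\sum_{\{m,n\}\in G_{struct}}\kappa_{mn}\,dist(P_m,P_n),\tag{1}$$

where $G_{struct}$ is a dependency graph on the $N$ pairs of curves. Their method, GTW, solves (1) exactly when the steps are $(1,0),(0,1),(1,1)$ and $dist$ is the area between two paths.

However, GTW gives up the flexibility of dynamic programming. As its supplement notes, the dual graph exists only for planar alignment graphs. This excludes slope-constrained patterns such as $\{(1,1),(1,2),(2,1)\}$, as well as general hidden Markov models. The area penalty also grows without bound at a true discontinuity, such as the border between two cells with unrelated timing. It is natural to ask whether these restrictions belong to the method or to the problem.

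In this paper, we show that the answer depends on the penalty. With the area, planarity is necessary even for very weak approximation. With the *disagreement*, the amount of time during which two paths use different arcs, planarity can be dropped at the price of a logarithmic factor, and this price is unavoidable. The table summarizes the approximation ratios for a fixed step pattern, arbitrary nonnegative arc costs and coupling weights, and paths of duration $K$.

| | planar pattern | any non-planar pattern |
|---|---|---|
| area | exact [1] | NP-hard within $K^{1-\varepsilon}$ (Theorem 2) |
| disagreement, algorithm | $O(\log K)$ (Theorem 1) | $O(\log K)$ (Theorem 1) |
| disagreement, hardness | $\Omega(\log K/\log\log K)$, assuming Unique Games (Theorem 3) | NP-hard within $\Omega(\log K)$ (Theorem 3) |

The algorithm's ratio does not depend on $N$, on $G_{struct}$ or on the number of states, and the logarithm multiplies only the coupling term. The lower bounds of Theorem 3 hold for each large constant $K$, with $N$ growing.

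Later work on GTW has accelerated the same minimum cut problem [3], and Ishikawa's related construction handles convex penalties on ordered labels [4]. With a metric penalty, (1) is an instance of metric labeling [5]. The general $O(\log k)$-approximation for $k$ labels [5, 6] is of little help here, because the labels are whole paths and $k$ is exponential in $K$. When $G_{struct}$ is a chain, (1) is a multistage problem in the sense of [7]. Multistage path problems in general undirected graphs are NP-hard already for two stages [8], and [9] approximates a variant that maximizes overlap. We know of no earlier polynomial-time polylogarithmic approximation for (1) with the disagreement penalty.

Several of our tools are borrowed. Splitting a path at its midpoint goes back to Savitch [10], and linear programs over such recursions have been used for robust paths [11]. Kumabe and Yoshida [12] used random pivots to make a single dynamic program stable under perturbation. Random shifts of a dyadic decomposition are standard [13], and our local rounding step is due to Kleinberg and Tardos [5]. The new elements are a relaxation that couples the midpoint recursions of different paths, and reductions that make all time scales hard at once.

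## 2 Problem Formulation

**Definition 1 – step pattern and warping path.** A *step pattern* $\Sigma$ is a fixed finite set of nonzero vectors in $\mathbb Z_{\ge0}^2$, not all parallel. The alignment graph has an arc from $p$ to $p+\sigma$ for each grid point $p$ and each $\sigma\in\Sigma$. A *warping path* runs from the source $(0,0)$ to a sink determined by the two curve lengths, which may differ. All $N$ pairs share this graph.

The *time* of a point $(i,j)$, and the *duration* of a step $(i,j)$, is $i+j$. We write $K$ for the time of the sink and $C$ for the largest duration of a step. Drawing arcs as segments, a path $P$ defines its second coordinate $j_P(\tau)$ as a nondecreasing 1-Lipschitz function of $\tau\in[0,K]$.

**Definition 2 – alignment cost.** Each pair $n$ assigns each arc a cost in $\mathbb Q_{\ge0}\cup\{\infty\}$, and $cost_n(P)$ is the sum of these costs along $P$. Arcs of finite cost are *permitted*. We assume that each pair has a permitted path. The weights $\kappa_{mn}$ are nonnegative rationals.

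Our reductions use only the costs $0$ and $\infty$. There, $\infty$ can be replaced by a sufficiently large number.

**Definition 3 – distances between warping paths.** For $\alpha>0$, let
$$d_\alpha(P,Q)=\int_0^K|j_P(\tau)-j_Q(\tau)|^\alpha\,d\tau .$$
Thus $d_1$ is the area used in GTW. The *disagreement* $dis(P,Q)$ is the total duration of the arcs of $P$ that are not on $Q$.

**Definition 4 – planar pattern.** $\Sigma$ is *planar* if every two non-parallel steps generate the same subgroup of $\mathbb Z^2$ as all of $\Sigma$. Lemma 4 will show that these are the patterns covered by GTW, up to a linear map.

**Definition 5 – trellis instance.** A *trellis instance* of length $K$ has a finite set of $S$ states. A solution gives each node $n$ of $G_{struct}$ a state sequence $P_n(1),\dots,P_n(K)$, with
$$cost_n(P)=\sum_{t=0}^{K}c_{n,t}\big(P(t),P(t+1)\big),\qquad P(0)=P(K+1)=\bot .$$
Here $\bot$ is a dummy state, and the costs lie in $\mathbb Q\cup\{\infty\}$. We assume that each node has a sequence of finite cost. The objective is (1) with $dis(P,Q)=|\{t:P(t)\ne Q(t)\}|$.

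Joint Viterbi decoding with a Potts penalty has this form. So does joint alignment with the disagreement penalty. Take the state at time $t$ to be the arc covering $[t-1,t]$, forbid inconsistent transitions, and charge each arc when it is entered. The two meanings of $dis$ then coincide.

## 3 Methods

In this section, we build a linear program for a trellis instance, state its guarantee, and prove the guarantee by a deterministic rounding.

### 3.1 Construction of the relaxation

**Definition 6 – shifted dyadic intervals.** Let $L=\lceil\log_2K\rceil+1$ and $T=2^L$. For a shift $s\in\{0,\dots,T/2-1\}$, move time $t$ to position $t+s$. At all other positions of $\{0,\dots,T\}$, including $0$ and $T$, force the state $\bot$ at no cost.

Repeatedly halving $[0,T]$ gives the *dyadic intervals* $I=[l,r]$, of length $|I|=r-l\ge1$. If $|I|\ge2$, we write $I'$ and $I''$ for its left and right halves.

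**Definition 7 – midpoint relaxation.** For each node $n$ and dyadic interval $I$, the program $LP_s$ has a probability distribution $p_n^I(a,a')$ on the states at the two ends of $I$. If $|I|\ge2$, it also has a distribution $y_n^I(a,b,a')$, where $b$ is the state at the midpoint. These satisfy
$$\sum_b y_n^I(a,b,a')=p_n^I(a,a'),\qquad \sum_{a'}y_n^I(a,b,a')=p_n^{I'}(a,b),\qquad \sum_a y_n^I(a,b,a')=p_n^{I''}(b,a').\tag{2}$$
The distribution $p_n^{[0,T]}$ is concentrated on $(\bot,\bot)$. For a unit interval $I$, let $c_n^I$ be the corresponding transition cost, and require $p_n^I$ to vanish where $c_n^I=\infty$. The objective is
$$\sum_n\sum_{|I|=1}\langle c_n^I,p_n^I\rangle+2\sum_{\{m,n\}}\kappa_{mn}\sum_{|I|\ge2}|I|\,\|y_m^I-y_n^I\|_1 .\tag{3}$$

The factor $|I|$ pays for the worst outcome of choosing different midpoints, which is that the two paths disagree throughout $I$.

### 3.2 Approximation guarantee

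We claim that the best of the programs $LP_s$ can be rounded to a solution $P$ such that, for every solution $Q$,
$$\sum_n cost_n(P_n)+\sum_{\{m,n\}}\kappa_{mn}\,dis(P_m,P_n)\ \le\ \sum_n cost_n(Q_n)+12L\sum_{\{m,n\}}\kappa_{mn}\,dis(Q_m,Q_n).\tag{4}$$

### 3.3 Proof of the guarantee

**Lemma 1** For every solution $Q$, the average over $s$ of the optimum of $LP_s$ is at most the right side of (4).

*Proof.* We may assume that $Q$ has finite cost. Use the point masses given by $Q$. The first term of (3) is then $\sum_n cost_n(Q_n)$. The norm $\|y_m^I-y_n^I\|_1$ is at most twice the number of points, among the two ends and the midpoint of $I$, at which $Q_m$ and $Q_n$ differ.

Fix a time $t$ and choose $s$ uniformly. For $1\le k<L$, the position $t+s$ is uniform modulo $2^k$. It is the midpoint of an interval of length $2^k$ with probability $2^{-k}$, and an end of two such intervals with probability $2^{-k}$. For $k=L$, it is never an end, and it is the midpoint with probability at most $2/T$.

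Hence the expected total length of the intervals with $|I|\ge2$ that have $t+s$ as an end or midpoint is at most $3L$. Each time of disagreement therefore contributes at most $2\cdot2\cdot3L\,\kappa_{mn}$ to (3) in expectation. □

The next lemma is the Kleinberg–Tardos rounding [5]. We include a proof of the form we need.

**Lemma 2** Suppose each node $n$ has a distribution $q_n$ on the states and a real function $f_n$ on its support, and let $w_{mn}\ge0$. In deterministic polynomial time we can find states $b_n$ with $q_n(b_n)>0$ and
$$\sum_n f_n(b_n)+\sum_{\{m,n\}}w_{mn}[b_m\ne b_n]\le\sum_n\mathbb E_{q_n}f_n+\sum_{\{m,n\}}w_{mn}\|q_m-q_n\|_1 .$$

*Proof.* We label nodes in rounds and track a potential. A node contributes $f_n(b_n)$ if it is labeled and $\mathbb E_{q_n}f_n$ otherwise. An edge contributes $w_{mn}\|q_m-q_n\|_1$ while both ends are unlabeled, $0$ if both were labeled in the same round, and $w_{mn}$ otherwise. The initial potential is the right side above, and the final potential is at least the left side.

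Consider a round that picks a state $b$ and a threshold $\theta\in(0,1]$ uniformly, and gives label $b$ to every unlabeled $n$ with $q_n(b)\ge\theta$. The node terms are unchanged in expectation.

For an edge with both ends unlabeled, put $\delta=\|q_m-q_n\|_1$. Exactly one end is labeled with probability $\delta/S$, and at least one with probability at least $1/S$. The expected change of its term is thus at most $w_{mn}(\delta/S-\delta/S)=0$. Other edge terms do not change.

Outcomes that label no node leave the potential unchanged. So some outcome labels a node without increasing the potential. There are at most $NS$ outcomes that label a node, and we can try them all. At most $N$ rounds are needed. □

**Lemma 3** Any feasible point of $LP_s$ can be rounded in deterministic polynomial time to a solution whose objective (1) is at most the value (3).

*Proof.* For $|I|\ge2$ and $p_n^I(a,a')>0$, let
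$$q_n^I(b\mid a,a')=y_n^I(a,b,a')/p_n^I(a,a').$$
Define the charge
$$g_n^I(a,a')=|I|\sum_m\kappa_{mn}\,\big\|q_m^I(\cdot\mid a,a')-q_n^I(\cdot\mid a,a')\big\|_1 .$$
The sum is over the neighbors $m$ with $p_m^I(a,a')>p_n^I(a,a')$, and those with equality and $m<n$. Thus, if both ends of an edge give $(a,a')$ positive probability, the edge is charged to exactly one end, one with the smaller probability.

Fix $I$ and $(a,a')$ and suppress them from the notation. If $0<p_n\le p_m$, then
$$p_n\|q_m-q_n\|_1=2\sum_b\big(p_nq_m(b)-y_n(b)\big)^+\le2\sum_b|y_m(b)-y_n(b)|.$$
Summing over edges and over $(a,a')$ gives
$$\sum_n\langle p_n^I,g_n^I\rangle\le2|I|\sum_{\{m,n\}}\kappa_{mn}\|y_m^I-y_n^I\|_1.\tag{5}$$

Next, define $W_n^I$ on the support of $p_n^I$. For unit intervals let $W_n^I=c_n^I$. Otherwise let
$$W_n^I(a,a')=g_n^I(a,a')+\sum_bq_n^I(b\mid a,a')\big(W_n^{I'}(a,b)+W_n^{I''}(b,a')\big).$$
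By (2), every term with $q_n^I(b\mid a,a')>0$ is defined, and
$$\langle p_n^I,W_n^I\rangle=\langle p_n^I,g_n^I\rangle+\langle p_n^{I'},W_n^{I'}\rangle+\langle p_n^{I''},W_n^{I''}\rangle.$$
Together with (5), this shows that $\sum_nW_n^{[0,T]}(\bot,\bot)$ is at most (3).

We now fix the states from the top down. When we reach $I=[l,r]$, every pair $(P_n(l),P_n(r))$ is already fixed and lies in the support of $p_n^I$. Call an edge *active* if its two nodes agree at both $l$ and $r$. Choose the midpoint states by Lemma 2, with
$$q_n=q_n^I(\cdot\mid P_n(l),P_n(r)),\qquad f_n(b)=W_n^{I'}(P_n(l),b)+W_n^{I''}(b,P_n(r)),$$
and with weight $|I|\kappa_{mn}$ on active edges and $0$ on the others. The support condition passes to $I'$ and $I''$ by (2).

Say that an active edge *splits at* $I$ if its nodes receive different midpoint states. Every active edge appears in one charge. So, evaluating each $W$ at the chosen states, Lemma 2 gives
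$$\sum_n\big(W_n^{I'}+W_n^{I''}\big)+|I|\sum_{\{m,n\}\text{ splits at }I}\kappa_{mn}\le\sum_nW_n^I .$$
These inequalities telescope to
$$\sum_ncost_n(P_n)+\sum_{\{m,n\}}\kappa_{mn}\sum_{I:\ \{m,n\}\text{ splits at }I}|I|\ \le\ \sum_nW_n^{[0,T]}(\bot,\bot).$$

Finally, suppose $P_m$ and $P_n$ differ at position $t$. Among the intervals that contain $t$ in their interior and have a disagreement at their midpoint, take the largest. One exists, since $t$ is itself a midpoint. Its ends are $0$, $T$ or midpoints of larger intervals containing $t$, so the paths agree there. The edge therefore splits at this interval. It follows that $dis(P_m,P_n)$ is at most the total length of the intervals at which the edge splits. □

**Theorem 1** For every trellis instance, a solution satisfying (4) for all $Q$ can be found in deterministic time polynomial in the input size. In particular, with nonnegative costs, joint alignment with the disagreement penalty has a $12(\lceil\log_2K\rceil+1)$-approximation for every step pattern and dependency graph.

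*Proof.* Solve $LP_s$ for every $s$ and round the one with the smallest optimum. Lemmas 1 and 3 give (4). □

**Corollary 1** Suppose $a\cdot dis\le dist\le b\cdot dis$ for given rationals $0<a\le b$, and the costs are nonnegative. Then (1) has a $12Lb/a$-approximation.

*Proof.* Apply Theorem 1 with weights $b\kappa_{mn}$. □

For example, the number of arcs lying on exactly one of the two paths is within constant factors of $dis$. This penalty therefore also has ratio $O(\log K)$.

For further examples, suppose every step is *primitive*, meaning that its coordinates are coprime. Distinct arcs then never overlap in a segment. On a unit time interval of disagreement, $j_P-j_Q$ is a nonzero affine function whose coefficients are multiples of $1/C!$. So $d_\alpha$ lies between a positive constant times $dis$ and $K^\alpha dis$, and has ratio $O(K^\alpha\log K)$. Likewise, the truncated area $\int\min(|j_P-j_Q|,\theta)\,d\tau$ with $\theta\ge1$ has ratio $O(\theta\log K)$.

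### 3.4 Outline of the algorithm

The algorithm solves $O(K)$ linear programs, each with $O(KS^3)$ variables per node and per edge of $G_{struct}$. For the best one, it computes the tables $W_n^I$ from short intervals to long ones. It then fixes midpoints from long intervals to short ones, with one call to Lemma 2 per interval. For a warping graph, $O(K)$ states per time suffice.

## 4 Hardness results

We first treat the area penalty. We then prove a logarithmic lower bound for trellises and transfer it to warping graphs.

### 4.1 The area penalty requires planarity

**Lemma 4** A pattern is planar if and only if it is $\{\sigma_1,\sigma_2\}$ or $\{\sigma_1,\sigma_2,\sigma_1+\sigma_2\}$ for some non-parallel $\sigma_1,\sigma_2$.

*Proof.* Both forms are planar. Conversely, let $\sigma_1,\sigma_2$ be steps of a planar pattern in its two extreme directions. Every step is then $\sigma=a\sigma_1+b\sigma_2$ with integers $a,b\ge0$. If $a>0$, then $\sigma$ and $\sigma_2$ generate a subgroup of index $a$, so $a=1$. Similarly $b\le1$. □

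By Definition 4, a non-planar pattern contains non-parallel steps $\sigma_1,\sigma_2$ and a step $\sigma_3$ outside $\Lambda=\mathbb Z\sigma_1+\mathbb Z\sigma_2$. Paths in the cosets $\Lambda$ and $\Lambda+\sigma_3$ can run side by side, or cross, without sharing a vertex. A path can therefore remember one bit while moving only a constant distance.

**Theorem 2** For a planar pattern, (1) with the area penalty is solvable exactly in polynomial time. For every non-planar pattern and all $0<\varepsilon<\alpha$, it is NP-hard to approximate (1) with $dist=d_\alpha$ within $K^{\alpha-\varepsilon}$. This holds even if $G_{struct}$ is a star with unit weights. In particular, the area penalty is NP-hard to approximate within $K^{1-\varepsilon}$.

*Proof.* For a planar pattern, the linear map sending $\sigma_1,\sigma_2$ to $(1,0),(0,1)$ turns the instance into one on the classical grid and scales all areas equally. The minimum cut construction of [1] then applies.

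For a non-planar pattern, take a 3-SAT formula with $\nu$ variables and $\mu$ clauses, and an integer $H\ge2$. Put $p_i=iH(\sigma_1+\sigma_2)$. Let $D$ consist of two routes from $p_{i-1}$ to $p_i$ for each $i=1,\dots,\nu$:

- the *true* route takes $H$ steps $\sigma_1$ and then $H$ steps $\sigma_2$;
- the *false* route takes the same steps in the opposite order.

Call the turning point of each route its *corner*. The sink is $p_\nu+\sigma_3$, so $K\le3C\nu H$.

The center of the star permits $D$ and the arc from $p_\nu$ to the sink. Its paths correspond to truth assignments. Each clause is a leaf. It permits $D$, the disjoint copy $D+\sigma_3$, and the $\sigma_3$-arcs leaving the corners that satisfy one of its literals. All permitted arcs have cost $0$.

Suppose the formula is satisfiable. The center follows a satisfying assignment. Each leaf follows the same steps, except that it takes $\sigma_3$ at a satisfying corner instead of at the end. It stays within $C$ of the center in the $j$-coordinate. The objective is at most $\mu C^\alpha K$.

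Suppose the formula is unsatisfiable. Some clause is violated by the center's assignment. Its leaf must leave $\Lambda$, so it visits a corner on a route that the center does not take.

Let $\tau_1,\tau_2$ be the durations of $\sigma_1,\sigma_2$. The slopes of these steps, as functions of time, differ by at least $1/(\tau_1\tau_2)$. At the time of either corner, the two routes are therefore at least $H\min(\tau_1,\tau_2)/(\tau_1\tau_2)\ge H/C$ apart. The difference of two paths is 1-Lipschitz, so it remains at least $H/(2C)$ for the next $H/(2C)$ time units. The objective is at least $(H/2C)^{1+\alpha}$.

The ratio between the two cases is $\Omega(H^\alpha/(\nu\mu))$. It exceeds $K^{\alpha-\varepsilon}$ once $H^\varepsilon$ is a sufficiently large constant times $\nu^{1+\alpha}\mu$, and such an $H$ is polynomial in the size of the formula. □

For primitive steps, Corollary 1 shows that the exponent $\alpha$ is optimal.

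**Vertex costs suffice for a standard pattern.** Take $\sigma_1=(1,2)$, $\sigma_2=(2,1)$ and $\sigma_3=(1,1)$, so that $\Lambda$ has index 3. Move the sink to $p_\nu+2\sigma_3$ and restrict vertices instead of arcs. The center permits the vertices of $D$, the point $p_\nu+\sigma_3$ and the sink. A leaf permits the vertices of $D$ and $D+2\sigma_3$, and the points $w+\sigma_3$ for its satisfying corners $w$. A leaf must enter $\Lambda+\sigma_3$ from $\Lambda$, so it still visits a satisfying corner. The proof goes through with offset $2C$ in the satisfiable case.

### 4.2 A logarithmic gap for trellises

The aim is to make every time scale encode its own copy of a hard problem. In a satisfiable instance, all scales will share a single unit of disagreement per edge. In an unsatisfiable instance, their penalties will add.

**Definition 8 – constraint system.** A *constraint system* over $[M]=\{1,\dots,M\}$ consists of:

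- left variables $U$, each with a nonempty list of allowed values, and right variables $V$;
- a probability distribution $\pi$ on a set $E$ of constraints $e=(u_e,v_e,R_e)$, where $u_e\in U$, $v_e\in V$ and $\emptyset\ne R_e\subseteq[M]^2$;
- a set $F$ of equality constraints between left variables, with weights $\omega_f\ge0$.

Its value $val$ is the minimum, over assignments respecting the lists, of the $\pi$-measure of the violated constraints in $E$ plus the weight of those in $F$. It is a *shift system* if every $R_e$ is either the relation $b=a$ or the relation $b=a+1$.

We use the following theorem of Ene, Vondrák and Wu [15], which builds on [16]. Consider the problem of minimizing a nonnegatively weighted sum of predicates from a fixed finite family. The predicates take values in $[0,1]$, the variables have lists in $[M]$, and the family contains $[a\ne b]$. The *basic LP* chooses a distribution for each variable and each constraint, with consistent marginals. Suppose some instance has LP value at most $c$ and optimum at least $c'$. Then, assuming the Unique Games Conjecture, for every $\delta>0$ there is $\lambda>0$ such that it is NP-hard to distinguish optimum at most $(c+\delta)\lambda$ from optimum at least $(c'-\delta)\lambda$.

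A proof of the conjecture appears in the preprint [17]. We keep it as a stated hypothesis.

**Lemma 5**

(a) For some constants $M$ and $\gamma>0$, it is NP-hard to distinguish $val=0$ from $val\ge\gamma$.

(b) Assume the Unique Games Conjecture. For every $M\ge6$, it is NP-hard to distinguish shift systems with $val\le1/(2M)$ from those with $val\ge1/12$.

*Proof.* Part (a) is the PCP theorem [14] in its clause–variable form, with $F=\emptyset$.

For (b), use the predicates $[a\ne b]$ and $\psi(a,b)=1/M+[b\ne a+1]$. The latter can be halved to lie in $[0,1]$. Consider the instance
$$\psi(x,y)+[y\ne z]+[z\ne x].$$
Its optimum is at least $1+1/M$. Its LP value is at most $2/M$, as we see by taking uniform marginals and coupling $y=x+1$ modulo $M$. With $\delta=1/M$, it is therefore NP-hard to distinguish optimum at most $3\lambda/M$ from optimum at least $\lambda$.

If the $\psi$-constraints have total weight above $3\lambda$, the first case is impossible. Otherwise, their constant terms sum to at most $3\lambda/M\le\lambda/2$. Drop these terms. Add a constraint $b=a+1$ on two fresh variables to bring the total weight of such constraints to $3\lambda$, and divide all weights by $3\lambda$. The minimum violated weight is now at most $1/M$ in the first case and at least $1/6$ in the second.

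Let $U$ be the set of variables, and let $V$ contain a copy $y'$ of each $y\in U$. Replace each constraint $y=x+1$ by the two constraints $y'=x+1$ and $y'=y$, each of half the weight. Put the original equalities in $F$, also at half weight.

If $y=x+1$ is violated, so is at least one of its replacements. Setting $y'=y$ violates at most one of them, and only in that case. Thus $val$ is exactly half the previous minimum. □

**Definition 9 – monotone trellis.** In a trellis with costs $0$ and $\infty$, call a sequence of cost $0$ *admissible*. The trellis is *monotone* if its states are numbered so that, for each node and time, the permitted transitions form a union of products $X_1\times Y_1,X_2\times Y_2,\dots$ with $X_1<X_2<\cdots$ and $Y_1<Y_2<\cdots$ elementwise.

**Lemma 6** Fix $M$ and $L$, and let $T=2^L$. From a constraint system we can construct in polynomial time a trellis instance of length $T$, with $M^L$ states and costs $0$ and $\infty$, whose optimum satisfies
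$$\tfrac14LT\cdot val\ \le\ OPT\ \le\ T+2LT\cdot val .$$
A shift system gives a monotone trellis.

*Proof.* **Nodes.** A *block* is a dyadic set of times $I=(l,r]\subseteq\{1,\dots,T\}$ of size $2^k$, where $1\le k\le L$. The block sizes sum to $LT$. A state is a vector in $[M]^L$. At a time in a block $I$ of size $2^k$, we call the $k$-th coordinate the *symbol of $I$*.

A node consists of a *head* $h\in\{0,\dots,T\}$ and one item for each block $I=(l,r]$. The item is a left variable if $h\le l$, a constraint of $E$ if $l<h<r$, and a right variable if $h\ge r$. All such combinations are nodes.

A sequence is admissible for the node if the following hold for every block $I$.

- If the item is a variable, the symbol of $I$ is constant on $I$. For a left variable, it belongs to that variable's list.
- If the item is a constraint $e$, the symbol of $I$ is a constant $b$ on $(l,h]$ and a constant $a$ on $(h,r]$, with $(a,b)\in R_e$.

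These conditions involve only consecutive states, so they define transition costs.

For a shift system, order the states lexicographically, with larger blocks more significant. At each transition, the blocks that contain both times occupy the most significant coordinates. On these coordinates the transition is a strictly increasing partial map. The other coordinates are free, apart from the lists. Hence the trellis is monotone.

**Edges.** A *schedule* $\mathbf e=(e_I)_I$ chooses one constraint for each block. Let $\pi(\mathbf e)=\prod_I\pi(e_I)$. Let $n(\mathbf e,h)$ be the node with head $h$ whose item at $I$ is $u_{e_I}$, $e_I$ or $v_{e_I}$, as the position of $h$ requires. For every schedule, add two kinds of edges.

- For $1\le h\le T$, a *sweep edge* of weight $\pi(\mathbf e)$ joins $n(\mathbf e,h-1)$ and $n(\mathbf e,h)$.
- For each block $I=(l,r]$ and each $f=\{u,u'\}\in F$, an *equality edge* of weight $\pi(\mathbf e)\omega_f$ joins the two nodes obtained from $n(\mathbf e,l)$ by setting the item at $I$ to $u$ and to $u'$.

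The weights of parallel edges add. The construction has polynomial size because the number of blocks is constant.

**Upper bound.** Take an optimal assignment. For a variable item, use its assigned value. For a constraint item, use the assigned pair if it satisfies the constraint, and a fixed pair of the relation otherwise.

The two ends of the $h$-th sweep edge can differ at time $h$. They can differ elsewhere only inside a block $I=(l,r]$ with $e_I$ violated and $h\in\{l+1,r\}$. The sweep edges of one schedule therefore have total disagreement at most
$$T+2\sum_I|I|\,[e_I\text{ violated}].$$
An equality edge for $I$ has disagreement $|I|$ if its equality is violated, and $0$ otherwise. Summing with the weights gives at most $T+2LT\cdot val$.

**Lower bound.** Take any admissible solution. Fix a block $I=(l,r]$ and all entries of the schedule except $e_I$. For $u\in U$, let $\xi(u)$ be the symbol of $I$ at the node $n(\mathbf e,l)$ with its item at $I$ set to $u$. For $v\in V$, define $\xi(v)$ in the same way from $n(\mathbf e,r)$.

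The assignment $\xi$ does not depend on $e_I$, and it respects the lists. So it violates total weight at least $val$. For each equality that it violates, the corresponding equality edge has disagreement at least $|I|$.

Now suppose that $\xi$ violates $e_I$, and let $c=(l+r)/2$. At $n(\mathbf e,c)$, the symbol of $I$ is some $b$ on $(l,c]$ and some $a$ on $(c,r]$, with $(a,b)\in R_{e_I}$. Hence $a\ne\xi(u_{e_I})$ or $b\ne\xi(v_{e_I})$.

In the first case, consider the nodes $n(\mathbf e,h)$ for $l\le h\le c$. At each of them, the symbol of $I$ is constant on $(c,r]$. This constant changes from $\xi(u_{e_I})$ to $a$ as $h$ increases. So some sweep edge with index $h\in I$ has disagreement at least $|I|/2$. The second case is symmetric, using $(l,c]$ and $c\le h\le r$. Assign the block $I$ to this sweep edge.

The blocks assigned to one sweep edge all contain its index, so their sizes are distinct powers of two. If the edge has disagreement $\Delta$, each size is at most $2\Delta$, and the sizes sum to at most $4\Delta$. Thus the sweep edges of a schedule have total disagreement at least one quarter of the total size of its violated blocks.

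Average over schedules and add the equality edges. Each block $I$ contributes at least $|I|\cdot val/4$, and the bound follows. □

### 4.3 From trellises to warping graphs

**Lemma 7** Take a trellis instance of length $T\ge2$ with $S$ states and costs $0$ and $\infty$. Suppose that $\Sigma$ is non-planar or that the trellis is monotone. Let $H=2CS(T+2)$. In polynomial time we can construct a joint alignment instance for $\Sigma$, with the disagreement penalty and duration $K=O(ST^2)$, whose optimum lies between $(H/2)\,OPT$ and $3CH\cdot OPT$.

*Proof.* If $\Sigma$ is non-planar, choose $\sigma_1,\sigma_2,\sigma_3$ as in Section 4.1 and put $z=\sigma_3$. Otherwise choose non-parallel steps $\sigma_1,\sigma_2$ and put $z=0$. Number the states $1,\dots,S$, and represent $\bot$ at times $0$ and $T+1$ by state 1.

For odd $t$, let $d_t=\sigma_1$ and $\rho_t(a)=a$. For even $t$, let $d_t=\sigma_2$ and $\rho_t(a)=S+1-a$. Put $o_0=0$ and $o_{t+1}=o_t+Hd_t$. The *track* $(t,a)$ is the straight path through the points
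$$o_t+tz+\rho_t(a)\,d_{t+1}+s\,d_t,\qquad s=1,\dots,H+S.$$
Adding $z$ to the point $s=H+\rho_{t+1}(b)$ of track $(t,a)$ gives the point $s=\rho_t(a)$ of track $(t+1,b)$. We call this the *junction* from $a$ to $b$. It is an arc if $z=\sigma_3$, and a shared vertex if $z=0$.

A state sequence determines a *route*, which follows its tracks and changes between them at the junctions. The route starts at $s=1$ on the first track and ends at $s=H+1$ on the last. Translate the picture so that the start is the source, and take the end as the sink. For each node, permit at cost $0$ exactly the arcs on routes of its admissible sequences. These arcs can be found by reachability in the trellis. A route has at most $(T+2)(H+S)$ arcs, so $K=O(ST^2)$.

**Intersections of tracks.** Tracks with the same $t$ are parallel and disjoint. Tracks whose indices differ by at least two occupy disjoint time ranges, because $H\ge2CS$. Tracks with consecutive indices lie in different cosets of $\Lambda$ if $z=\sigma_3$, and meet only at their junction if $z=0$.

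The *middle* of a track, where $S<s\le H$, thus meets no other track or junction. It follows that a permitted path traverses the middle of exactly one track $(t,a_t)$ for each $t$, in order.

**The sequence $(a_t)$ is admissible.** If $z=\sigma_3$, consecutive tracks are connected only by the junction arcs of permitted transitions, so this is immediate.

If $z=0$, the path may switch several times between tracks with indices $t$ and $t+1$. Suppose it switches at the junction of $a$ and $b$, in either direction. Then both tracks have permitted arcs at this point. So there are permitted transitions $(a,b')$ and $(a',b)$ with
$$\rho_{t+1}(b')\ge\rho_{t+1}(b),\qquad \rho_t(a')\le\rho_t(a).$$
Let $i(\cdot)$ denote the index of the set $X_i$ or $Y_i$ containing a state. For odd $t$, we have $b'\le b$ and $a'\le a$, so
$$i(a)=i(b')\le i(b)=i(a')\le i(a).$$
For even $t$, the inequalities are reversed. In both cases $i(a)=i(b)$. Every switch preserves the index, so $(a_t,a_{t+1})$ lies in one of the permitted products.

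**Distances.** Suppose the sequences of two permitted paths differ at $\Delta$ times. Each such time contributes a middle with $H-S-1\ge H/2$ unshared arcs. Their disagreement is therefore at least $H\Delta/2$.

Conversely, consider two routes. A time at which their sequences differ contributes at most $H+S$ unshared arcs, and any other time contributes at most $2S$. For $\Delta\ge1$, their disagreement is at most
$$C(H+S)\Delta+2CS(T+2)\le3CH\Delta.$$
For $\Delta=0$, the routes coincide. Keeping the weights $\kappa_{mn}$ gives both bounds on the optimum. □

**Theorem 3** For every step pattern there is $c>0$ such that the following holds for all sufficiently large constants $K$. Consider joint alignment with the disagreement penalty on instances of duration at most $K$.

(a) If the pattern is non-planar, it is NP-hard to approximate within $c\log K$. The same bound holds for trellis instances of length at most $K$ with nonnegative costs.

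(b) If the pattern is planar and the Unique Games Conjecture holds, it is NP-hard to approximate within $c\log K/\log\log K$.

*Proof.* For (a), Lemmas 5(a) and 6 give trellises of length $2^L$ with gap $\gamma L/4$. Lemma 7 loses a factor of $6C$ in the gap and gives duration $2^{O(L)}$.

For (b), use Lemma 5(b) with $M=L$. Lemma 6 gives monotone trellises with optimum at most $2T$ or at least $LT/48$, so the gap is $L/96$. Lemma 7 again loses a factor of $6C$, and gives duration $2^{O(L\log L)}$.

In each case, take the largest $L$ for which the duration is at most $K$. □

## 5 Discussion

The two penalties behave differently for a simple reason. Paths with no disagreement at a given time share their entire state there, so the algorithm can fix that state and treat the past and future separately. Paths that enclose little area may still carry different information in their small offset. On a non-planar pattern, that information suffices to check a clause.

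The results have several limits. The linear programs are polynomial in size but large, and we make no claim about practical running time. The reductions use freely chosen cost tables, and we have not shown hardness for squared differences of scalar curves. In Theorem 3, the number of pairs is polynomial for each fixed $K$, but the degree of the polynomial grows with $K$. The theorem thus excludes a guarantee of $o(\log K)$ for non-planar patterns, but does not give a logarithmic lower bound in the total input size.

Two questions remain open for the classical grid. One is to close the $\log\log K$ gap for the disagreement penalty. The other is whether the truncated area has a polylogarithmic approximation independent of the truncation level. Such an algorithm would have to use planarity, by the reduction in Theorem 2.

## 6 Conclusion

We determined how the step pattern affects joint alignment with arbitrary nonnegative arc costs and coupling weights. Under the area penalty, the patterns handled by GTW are, up to a linear map, the only ones that admit a polynomial-time $K^{1-\varepsilon}$-approximation, unless P = NP. Under the disagreement penalty, any time-indexed shortest-path problems can be coupled along any graph with an $O(\log K)$ guarantee. For every non-planar step pattern, this dependence on $K$ is optimal up to a constant factor unless P = NP.

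## References

[1] Y. Wang, D. J. Miller, K. Poskanzer, Y. Wang, L. Tian and G. Yu. Graphical time warping for joint alignment of multiple curves. *NIPS*, 2016.

[2] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1978.

[3] X. Mi, M. Wang, A. Chen, J.-X. Lim, Y. Wang, M. B. Ahrens and G. Yu. BILCO: An efficient algorithm for joint alignment of time series. *NeurIPS*, 2022.

[4] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2003.

[5] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 2002.

[6] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Computer and System Sciences*, 2004.

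[7] A. Gupta, K. Talwar and U. Wieder. Changing bases: multistage optimization for matroids and matchings. *ICALP*, 2014.

[8] T. Fluschnik, R. Niedermeier, C. Schubert and P. Zschoche. Multistage s-t path: confronting similarity with dissimilarity. arXiv:2002.07569.

[9] M. Chimani, N. Troost and T. Wiedera. A general approach to approximate multistage subgraph problems. arXiv:2107.02581.

[10] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Computer and System Sciences*, 1970.

[11] S. Li, C. Xu and R. Zhang. Polylogarithmic approximations for robust s-t path. *ICALP*, 2024.

[12] S. Kumabe and Y. Yoshida. Average sensitivity of dynamic programming, *SODA*, 2022; and Lipschitz continuous algorithms for graph problems, *FOCS*, 2023.

[13] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

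[14] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[15] A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. *SODA*, 2013. Full version: arXiv:1503.03905, Section 4.

[16] R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

[17] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
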